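# The Critical Batch Size of Online Bayesian Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online Bayesian sampler must produce new posterior samples after each observation while rereading little of the past data. We determine how much it must reread, for smooth log-likelihoods and strongly log-concave posteriors. For every path of posterior modes obeying the natural speed limit, we give a formula for the optimal trade-off between likelihood queries and dynamic KL regret. One algorithm attains the formula without knowing the path, and no algorithm does better even when told the path. A phase transition follows. With $T^\rho$ queries per round over $T$ rounds, the minimax regret is $\widetilde\Theta(T^{1-2\rho})$ for $0<\rho<1/3$ and exactly zero for $\rho>1/3$. In the second regime the outputs are exact, independent posterior samples. The bounds match up to factors polynomial in the dimension, the regularity constants and $\log T$.

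## 1 Introduction

Many systems need a fresh posterior sample whenever an observation arrives. Thompson sampling is one example. After $t$ observations, evaluating the posterior density costs $t$ likelihood evaluations, so calling an offline sampler in every round has quadratic total cost. Mini-batches reduce this cost, but they introduce an error that accumulates over time.

Yang, Liu and Zhang (2023) proposed to measure this error by a dynamic regret, and to control it through the batch size and the variation of the targets. Their particle method uses batches of size about $t^\rho$, which contribute a term $T^{1-\rho/2}$ to their stated bound. Their work leaves a basic question open. What is the least regret that any sampler can achieve with a given batch size, and how does it depend on the motion of the posterior?

We answer this question for regret measured against the true posteriors. Theorems 3 and 4 identify the optimal trade-off separately for each path of posterior modes. Corollary 5 specializes them to paths of variation at most $V\le1$, with $N$ particles and on average $B$ queries per round. Up to the factors mentioned in the abstract, for $B\gg N$ the minimax regret is

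$$
\frac{NTV^2}{B^2}\quad\text{if } B\ll (NTV^2)^{1/3},
\qquad\qquad 0\quad\text{if } B\gg (NTV^2)^{1/3}.
$$

For $N=V=1$, the regret is still about $T^{1/3}$ just below the threshold. A polylogarithmic increase of the batch size then removes it entirely.

The exponent has a simple explanation. Suppose the mode travels a constant distance, and cut its path into pieces of length $h$. Data that are not reread on a piece can shift the posterior there by about $h$ standard deviations. One sample does not reveal this shift, but the $Th$ samples drawn on that piece do once $Th\cdot h^2\gg1$. An exact sampler therefore needs a constant fraction of a full pass on each of about $T^{1/3}$ pieces.

## 2 Related Work

The closest sampling result is due to Lee, Mangoubi and Vishnoi (2019). They achieve total variation error $\varepsilon$ in each round with about $\varepsilon^{-6}\operatorname{polylog}T$ queries per round. They assume that the mode moves by $O(t^{-1/2})$ between times $t$ and $2t$, but they do not need strong convexity. We assume strong convexity of the sum, remove the drift assumption, obtain exact samples and prove matching lower bounds. Our lower bound shows that, without a drift assumption, polylogarithmic cost is incompatible with an accurate joint law.

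The analysis of Yang et al. (2023) concerns an idealized Wasserstein flow and a reweighted objective. Its bound is not formally comparable with ours, and we do not use it. Ohn (2026) converts posterior approximation error into predictive regret, and Xin, Zhan and Zhang (2026) bound the tracking error of Langevin dynamics.

For the optimization analogue, Mavrothalassitis et al. (2024) minimize all prefix sums to accuracy $1/T$ with $\widetilde O(T^{4/3})$ queries. They balance full passes against mini-batches, and the same balance gives the exponent in our exact regime. Their lower bound has a smaller exponent and covers a restricted class of methods.

For a single target, Chen, Chewi, Daskalakis and Rakhlin (2026) obtain high accuracy from light-tailed stochastic gradients. Ou and Wang (2026) settle the bounded-variance case in fixed dimension. Johndrow, Pillai and Smith (2020) and Zhang, Cooper and De Sa (2020) prove lower bounds for classes of subsampled Markov chains.

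Several of our tools are borrowed. The gradient estimator combines control variates (Johnson and Zhang, 2013) with multilevel Monte Carlo (Heinrich, 2001). The placement of the control variates is inspired by facility location (Meyerson, 2001; Mettu and Plaxton, 2003). Lemma 2 combines the Poisson coin, as used by Chen et al. (2026), with the rare brute-force correction of Göbel, Liu, Manurangsi and Pappik (2024). The lower bound uses the method of Assouad (1983) and the shifted grids of Chan (1998).

## 3 Exact Sampling from Mini-batches on $\mathcal W$

### 3.1 Preliminaries

Let $\mathcal W=[0,1]^d$ and $T\ge2$. In round $t$ the sampler receives a negative log-likelihood $c_t:\mathcal W\to\mathbb R$. The prior is absorbed into $c_1$. The posterior is

$$
p_t\propto \exp(-U_t)\ \text{ on }\mathcal W,\qquad U_t=\sum_{k\le t}c_k .
$$

A *query* $(k,x)$ with $k\le t$ returns $c_k(x)$ and $\nabla c_k(x)$. The round ends when the sampler outputs $N$ particles, $X_t\in\mathcal W^N$. Let $Q_T$ be the total number of queries. We call $\mathbb EQ_T/T$ the *batch size*. Memory and real arithmetic are free.

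The stream may be *adaptive*, meaning that $c_t$ may depend on $X_1,\dots,X_{t-1}$. A deterministic sequence chosen in advance is a *fixed* stream. All streams satisfy the following assumptions, with known constants $0<\mu\le1\le L$.

**Assumption 1 (Smoothness).** Each $\nabla c_k$ is $L$-Lipschitz and has norm at most $L$.

**Assumption 2 (Informative data).** Each $U_t$ is $\mu t$-strongly convex. The individual $c_k$ need not be convex.

**Assumption 3 (Vanishing gradient).** The minimizer $w_t^*$ of $U_t$ satisfies $\nabla U_t(w_t^*)=0$.

Since $\nabla U_t(w_{t-1}^*)=\nabla c_t(w_{t-1}^*)$, the modes obey the speed limit

$$
\|w_t^*-w_{t-1}^*\|\le \frac{\|\nabla c_t(w_{t-1}^*)\|}{\mu t}\le\frac{L}{\mu t}. \tag{1}
$$

Their variation is $V_T=\sum_{t=2}^T\|w_t^*-w_{t-1}^*\|$.

Let $q_t$ be the conditional law of $X_t$ given $c_1,\dots,c_t$ and $X_1,\dots,X_{t-1}$. The *dynamic regret* is

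$$
\mathcal R_T=\sum_{t=1}^T\mathbb E\,\mathrm{KL}\big(q_t\,\|\,p_t^{\otimes N}\big).
$$

For a fixed stream, the chain rule gives

$$
\mathcal R_T=\mathrm{KL}\Big(\mathrm{Law}(X_1,\dots,X_T)\,\Big\|\,\bigotimes_{t\le T} p_t^{\otimes N}\Big). \tag{2}
$$

Zero regret therefore means that all particles are exact and independent. A method that maintains a random law $\hat q_t$ and draws its particles independently from it has $\mathcal R_T\le N\sum_t\mathbb E\,\mathrm{KL}(\hat q_t\|p_t)$, by convexity. Our lower bounds thus apply to that notion of regret too.

We describe the trade-off through the cost

$$
\mathcal C_\lambda=NT+\mathbb EQ_T+\lambda\mathcal R_T,\qquad \lambda\in[1,\infty],
$$

with $\infty\cdot0=0$. The first term charges one unit per particle. Only exact samplers have finite $\mathcal C_\infty$.

Put $\Gamma=d+L+\mu^{-1}+\log T$. We write $A\lesssim A'$ if $A\le\Gamma^CA'$ for an absolute constant $C$.

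### 3.2 Sampling from an Anchor

A gradient error $v\in\mathbb R^d$ will affect our sampler only through the tilted posterior $p_t^v(x)\propto \exp(-\langle v,x\rangle)\,p_t(x)$.

**Lemma 1.** We have $\mathrm{KL}(p_t^v\|p_t)\le\|v\|^2/(2\mu t)$. If $X\sim p_t^v$ and $r\ge0$, then with probability at least $1-\exp(-r^2/2)$,

$$
\|X-w_t^*\|\le\frac{\|v\|}{\mu t}+\frac{\sqrt d+r}{\sqrt{\mu t}} .
$$

An *anchor* is a point $a$ at which we keep gradient information. The next lemma turns an estimate $g$ of $\nabla U_t(a)$ into a sample, with no further error.

**Lemma 2.** There is a procedure $\mathrm{Sample}_t(a,g)$ with the following property. For every $a\in\mathcal W$ and $\|g\|\le Lt$, it returns a point with law exactly $p_t^v$, where $v=g-\nabla U_t(a)$. Its expected number of queries is $\lesssim1+\|g\|^2/t$.

Both lemmas are proved in Appendix A. In particular, an exact gradient at distance $h$ from the mode yields exact samples for about $1+th^2$ queries each.

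## 4 Online Sampling along a Path of Posteriors

### 4.1 The Complexity of a Path

Divide time into epochs $I_n=\{t\le T:n\le t<2n\}$, where $n\le T$ is a power of two. Consider $m$ rounds of $I_n$ whose modes lie within distance $h$ of an anchor with known gradient, and put $s=Nnh^2m$. Informally, there are three ways to serve these rounds.

- Compute a full gradient at a closer anchor, for about $n$ queries.
- Keep the old anchor and use Lemma 2, for about $s$ queries.
- Estimate the gradient at a closer anchor from one shared mini-batch of size $q$. The regret is about $s/q$, and the best $q$ gives cost about $\sqrt{\lambda s}$.

This suggests the price

$$
\varphi_n(s)=\min\{n,\ s,\ \sqrt{\lambda s}\}.
$$

The function $\varphi_n$ is nondecreasing and $\varphi_n(s)/s$ is nonincreasing. Hence it is subadditive.

Let $\gamma=(\gamma_1,\dots,\gamma_T)$ be a sequence of points. An *$h$-partition* of $I_n$ is a partition in which each group $P$ satisfies $\operatorname{diam}\{\gamma_t:t\in P\}\le h$. Groups need not be intervals. Define

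$$
\Psi_{\lambda,n,h}(\gamma)=\min_{h\text{-partitions}}\ \sum_P\varphi_n\big(Nnh^2|P|\big),
\qquad
\Psi_\lambda(\gamma)=NT+\max_n\sup_{0<h\le1}\Psi_{\lambda,n,h}(\gamma).
$$

A stream *follows* $\gamma$ if $\|w_t^*-\gamma_t\|\le t^{-1/2}$ for all $t$. In particular, every stream follows its own modes.

### 4.2 The Algorithm

The algorithm keeps anchors at all scales. It spends more queries on a region as the particles visit that region more often.

**Algorithm 1.** Fix $\lambda\in[1,\infty]$. Let $h_\ell=2^{-\ell}$, $\Lambda=\{0,1/T,\dots,1\}^d$ and $a_{-1}=0$. Let $\omega=\Gamma^{C_0}$ for a large absolute constant $C_0$. In round $t\in I_n$:

1. If $t=n$, discard all anchors except $a_{-1}$. Receive $c_t$, and then draw $\zeta_t$ uniformly from $[0,1]$. Let $y_t$ be the first particle of round $t-1$, rounded to $\Lambda$, with $y_1=0$.

2. For $\ell\ge0$, put
$$m_\ell=\#\{\tau\in[n,t]:\|y_\tau-y_t\|\le3h_\ell\},\qquad s_\ell=Nnh_\ell^2m_\ell .$$
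Level $\ell$ is *active* if $h_\ell\ge\omega/\sqrt n$ and $s_\ell\ge\min\{\lambda,n\}$. The active levels are $0,\dots,J$, with $J=-1$ if there are none.

3. For each active $\ell$, let $r_\ell$ be the least element of $\{1,\frac12,\frac14,\dots\}$ that is at least $\max\{h_\ell^2,\varphi_n(s_\ell)/n\}$. Let $a_\ell$ be an anchor with label $(\ell,r_\ell)$ within $9h_\ell$ of $y_t$. If none exists, create one at $y_t$.

4. Reusing all stored answers, compute
$$\hat g_t=\nabla U_t(a_{-1})+\sum_{\ell=0}^J\frac1{r_\ell}\sum_{k\le t:\ \zeta_k\le r_\ell}\big(\nabla c_k(a_\ell)-\nabla c_k(a_{\ell-1})\big).$$
Let $g_t$ be the projection of $\hat g_t$ onto the ball $\{\|g\|\le Lt\}$.

5. Output the results of $N$ independent calls to $\mathrm{Sample}_t(a_J,g_t)$.

### 4.3 Dynamic Regret Bounds

**Theorem 3 (Upper bound).** Consider any stream, possibly adaptive, and any sequence $\gamma$, possibly random, that it follows. Algorithm 1 satisfies

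$$
\mathcal C_\lambda\lesssim\mathbb E\,\Psi_\lambda(\gamma).
$$

If $\lambda\ge T$, then $\mathcal R_T=0$.

The proof is in Appendix B.

For the converse, assume $\mu\le1/2$ and $L\ge2\sqrt d+2$, so that the class has room for perturbations of quadratic functions. Call $\gamma$ *admissible* if $\gamma_t\in[\frac14,\frac34]^d$ and $\|\gamma_t-\gamma_{t-1}\|\le L/(2t)$. The second condition is (1) with a smaller constant.

**Theorem 4 (Lower bound).** Let $\gamma$ be admissible and let $\lambda\in[1,\infty]$. For every randomized sampler, even one that knows $\gamma$, some fixed stream following $\gamma$ has

$$
\mathcal C_\lambda\gtrsim\Psi_\lambda(\gamma).
$$

Moreover, suppose that on every such stream the two laws in (2) are within total variation distance $1/10$. Then some such stream has $NT+\mathbb EQ_T\gtrsim\Psi_\infty(\gamma)$.

The proof is in Appendix C. The last statement says that constant accuracy for the joint law is already as expensive as exactness.

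### 4.4 The Critical Batch Size

Keep the conditions on $\mu$ and $L$ from Theorem 4. For $0<V\le1$, consider the streams with $V_T\le V$. Let $\mathcal R^*(B)$ be the minimax regret on this class, among samplers whose batch size is at most $B$ throughout the class.

**Corollary 5 (Phase transition).** Put $B_c=(NTV^2)^{1/3}$. There is $G=\Gamma^{O(1)}$ such that the following hold for $B\ge2GN$.

1. If $B\ge2GB_c$, then $\mathcal R^*(B)=0$.
2. If $B\le B_c/(3G)$, then $NTV^2/B^2\lesssim\mathcal R^*(B)\lesssim NTV^2/B^2$.

The same statements hold, with $V=1$, for the class of all streams.

The proof is in Appendix D. Fixing $d,L,\mu,N$ and taking $B=T^\rho$ gives the statement in the abstract.

## 5 Examples

**A settled posterior.** Suppose that in each epoch $I_n$ the modes have diameter at most $D/\sqrt n$. This is the drift condition of Lee et al. (2019). For $h\ge D/\sqrt n$ one group suffices, and it costs at most $n$. For smaller $h$, every partition costs at most $Nn^2h^2\le ND^2n$. So exact samples cost $\lesssim1+D^2$ queries each.

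**A drifting posterior.** Suppose the mode crosses a segment of constant length at constant speed during the last full epoch. By Appendix D, the optimal work per round for exact sampling is $N+(NT)^{1/3}$, up to factors $\Gamma^{O(1)}$. For $N\le\sqrt T$, producing $N$ independent particles thus costs only $N^{1/3}$ times as much as producing one.

**A seasonal posterior.** Suppose the mode oscillates in a segment of length $D$. Grouping rounds by position gives $h$-partitions with at most $\lceil D/h\rceil$ groups. The calculation in Appendix D then gives exact samples with batch size $\lesssim N+(NTD^2)^{1/3}$, however often the segment is crossed. So the variation alone does not determine the cost of a path.

## 6 Conclusion

The functional $\Psi_\lambda$ determines, path by path, how many likelihood queries an online sampler needs for a given price of regret. In the worst case, exact independent sampling becomes possible at batch size $T^{1/3}$.

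The results concern expected query counts averaged over rounds, and we have not optimized the powers of $\Gamma$. The lower bound concerns the joint law of the outputs and likelihoods with Lipschitz gradients. Smoother models, or guarantees only for marginal laws, may be cheaper.

## Appendix A. Proofs of Lemmas 1 and 2

We use two standard facts (Bakry, Gentil and Ledoux, 2014, Chapter 5). Let $\nu$ be an $\alpha$-strongly log-concave law on a box. For Lipschitz $u$,

$$
\mathrm{Ent}_\nu(u^2)\le\frac2\alpha\int\|\nabla u\|^2\,d\nu . \tag{3}
$$

For $1$-Lipschitz $u$ and $r\ge0$,

$$
\nu(u\ge\mathbb E_\nu u+r)\le \exp(-\alpha r^2/2). \tag{4}
$$

In the rest of this appendix, $\alpha=\mu t$.

### Proof of Lemma 1

The KL bound is (3) with $\nu=p_t$ and $u^2=dp_t^v/dp_t$.

On $\partial\mathcal W$, the field $x-w_t^*$ has a nonnegative outward component. The divergence theorem therefore gives
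$$\mathbb E\langle\nabla U_t(X)+v,\,X-w_t^*\rangle\le d.$$
With $m^2=\mathbb E\|X-w_t^*\|^2$, this implies $\alpha m^2\le d+\|v\|m$. Hence $m\le\|v\|/\alpha+\sqrt{d/\alpha}$. Now apply (4). ∎

### Proof of Lemma 2

**Step 1: a local grid.** For $k\le t$, define

$$
F_k(x)=\langle g,x-a\rangle+t\big[c_k(x)-c_k(a)-\langle\nabla c_k(a),x-a\rangle\big],
\qquad F=\frac1t\sum_{k\le t} F_k .
$$

Then $p_t^v\propto\exp(-F)$. The function $F$ is $\alpha$-strongly convex, with $F(a)=0$ and $\nabla F(a)=g$. One value of $F_k$ costs two queries, and
$$\|\nabla F_k(x)\|\le\min\{3Lt,\ \|g\|+Lt\|x-a\|\}.$$

Set

$$
M_0=\lceil3\sqrt d\,Lt\rceil,\qquad \delta=\frac1{2tM_0^d},\qquad
R=\frac{4\|g\|}\alpha+\sqrt{\frac{8\log(1/\delta)}\alpha},
$$

$$
H=\min\{3Lt,\ \|g\|+2\sqrt d\,LtR\},\qquad M=\lceil\sqrt d\,H\rceil\le M_0,\qquad\eta=1/M .
$$

Since $R\ge t^{-1/2}$, we have $H\ge\sqrt t$ and $\eta\le R$. Also $\log(1/\delta)\lesssim1$, so $M\lesssim\|g\|+\sqrt t$.

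Divide $\mathcal W$ into cubes of side $\eta$. Let $\mathcal B$ be the union of the cubes that meet $\{\|x-a\|_\infty\le R\}$. It is a box, and $\|\nabla F_k\|\le H$ on it. Hence

$$
|F_k(x)-F_k(x')|\le1\qquad\text{for }x,x'\in\mathcal B\text{ with }\|x-x'\|_\infty\le\eta. \tag{5}
$$

Let $Z$ be the set of centers of these cubes, and let $z_x$ be the center of the cube containing $x$. Put $S=\sum_{z\in Z}\exp(-F(z))$ and $\pi(z)=\exp(-F(z))/S$.

**Step 2: a walk on the grid.** Suppose that $Y_1,\dots,Y_t\in[0,4]$ have average $\bar Y$. Draw a Poisson$(4)$ number of independent uniform indices $k_i$, and declare success with probability $\prod_i(1-Y_{k_i}/4)$. The overall success probability is $\exp(-\bar Y)$. On average this coin reads four of the $Y_k$.

Define a kernel $K$ on $Z$ as follows. From $z$, propose one of the $2d$ points $z'=z\pm\eta\mathbf e_i$ uniformly. If $z'\in Z$, move there with probability
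$$\exp\big(-2-\tfrac12(F(z')-F(z))\big).$$
Otherwise stay at $z$. By (5), the coin above implements a step with $O(1)$ expected queries. The kernel is reversible with respect to $\pi$.

**Step 3: mixing.** Let $\mathcal E(\psi)=\frac12\sum_{z,z'}\pi(z)K(z,z')(\psi(z)-\psi(z'))^2$. We claim that

$$
\mathrm{Ent}_\pi(\psi^2)\le\kappa\,\mathcal E(\psi),\qquad\kappa=Cd^2M^2/\alpha . \tag{6}
$$

Let $\nu\propto\exp(-F)$ on $\mathcal B$. By (5), its density at $x$ is within a factor $\mathrm e^2$ of $\pi(z)\eta^{-d}$ whenever $z\in Z$ and $\|x-z\|_\infty\le\eta$.

Along each side of $\mathcal B$, take the indicators of the grid intervals. Replace each jump at an interior grid point by a linear ramp of width $\eta/(2d)$ centered at that point. This gives a partition of unity whose members $\theta_{z_j}$ each have integral $\eta$. Set

$$
u(x)=\sum_{z\in Z}\psi(z)\prod_{j=1}^d\theta_{z_j}(x_j).
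$$

Then $u=\psi(z)$ on at least a fraction $(1-\frac1{2d})^d\ge\frac12$ of the cube of $z$. Following Holley and Stroock (1987), use the formula
$$\mathrm{Ent}(u^2)=\inf_{b>0}\mathbb E\big[u^2\log(u^2/b)-u^2+b\big],$$
whose integrand is nonnegative. It gives $\mathrm{Ent}_\pi(\psi^2)\le2\mathrm e^2\,\mathrm{Ent}_\nu(u^2)$.

Almost everywhere,

$$
\partial_iu=\frac{2d}\eta\sum_{z:\ z,\,z+\eta\mathbf e_i\in Z}\big(\psi(z+\eta\mathbf e_i)-\psi(z)\big)W_{i,z},
$$

where
$$W_{i,z}(x)=\mathbf 1\Big\{\big|x_i-z_i-\tfrac\eta2\big|<\tfrac\eta{4d}\Big\}\prod_{j\ne i}\theta_{z_j}(x_j).$$
For each $i$, these weights sum to at most one. Each has integral $\eta^d/(2d)$ and is supported in $\{\|x-z\|_\infty\le\eta\}$. Moreover, $K(z,z')\ge\mathrm e^{-3}/(2d)$ for neighbors $z,z'$. Jensen's inequality therefore gives
$$\int\|\nabla u\|^2d\nu\le Cd^2\eta^{-2}\mathcal E(\psi).$$
Now (3) proves (6).

We use the following consequence of Diaconis and Saloff-Coste (1996, Theorem 3.7 and Corollary 3.8). Suppose a finite reversible chain satisfies $\mathrm{Ent}_\pi(\psi^2)\le\kappa\mathcal E(\psi)$, and let $\delta\le1/2$. From any starting state, its law $\hat\pi$ after a Poisson$(\tau)$ number of steps satisfies

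$$
\max_z\Big|\frac{\hat\pi(z)}{\pi(z)}-1\Big|\le\delta
\qquad\text{if }\ \tau\ge C\kappa\Big(\log\log\frac{16}{\min\pi}+\log\frac1\delta\Big). \tag{7}
$$

Here $\min\pi\ge M_0^{-d}\exp(-3\sqrt d\,Lt)$. So (7) holds for a known $\tau\lesssim1+\|g\|^2/t$. Fix this $\tau$, and start the walk at $z_a$.

**Step 4: removing the error.** Define, on all of $\mathcal W$,

$$
f(x)=\frac{\exp(-F(x)-3)}{S\eta^d}.
$$

On $\mathcal B$, (5) gives
$$\mathrm e^{-4}\pi(z_x)\eta^{-d}\le f(x)\le\mathrm e^{-2}\pi(z_x)\eta^{-d}.$$
Outside $\mathcal B$ we have $\|x-a\|\ge R$, so strong convexity gives $F(x)\ge\alpha R^2/4\ge2\log(1/\delta)$. Since $S\ge\exp(-F(z_a))\ge\mathrm e^{-1}$, it follows that $f\le\delta^2M^d\le\delta/2$ there.

A *trial* takes one of two branches.

*With probability $1-\delta$*, run the walk to obtain $z\sim\hat\pi$, and draw $x$ uniformly from the cube of $z$. Accept $x$ with probability $\exp(-(F(x)-F(z)+3))$, using the coin of Step 2. The accepted point has subprobability density
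$$f_0(x)=\mathbf 1_{\mathcal B}(x)\,\frac{\hat\pi(z_x)}{\pi(z_x)}\,f(x).$$

*With probability $\delta$*, query every $c_k$, $k\le t$, on $Z\cup\{a\}$. This determines $S$, $\pi$, $K$ and $\hat\pi$. Put
$$f_1=\frac{f-(1-\delta)f_0}\delta .$$
By (7), $0\le f_1\le2f$ on $\mathcal B$. Outside $\mathcal B$, $0\le f_1\le1/2$. Hence $f_1$ is dominated by the known probability density
$$\bar f(x)=\tfrac12\mathbf 1_{\mathcal B}(x)\,\pi(z_x)\eta^{-d}+\tfrac12 .$$
Draw $x\sim\bar f$, compute $f_1(x)$ with $t$ more queries, and accept with probability $f_1(x)/\bar f(x)$.

A trial returns a point with subprobability density $(1-\delta)f_0+\delta f_1=f$. It succeeds with probability $\int f\ge\mathrm e^{-4}$. The second branch makes at most $t(M_0^d+2)\le2/\delta$ queries, so a trial makes $O(1+\tau)$ queries on average. Repeating independent trials until one succeeds proves the lemma. ∎

## Appendix B. Proof of Theorem 3

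Let $e_t=g_t-\nabla U_t(a_J)$ be the gradient error in round $t$. Let $Q^{\rm anc}$ count the queries made in step 4 of the algorithm.

**Step 1: reduction to the gradient error.** Condition on everything that precedes step 5 of round $t$. By Lemma 2, $X_t$ then has law $(p_t^{e_t})^{\otimes N}$. Lemmas 1 and 2 and the convexity of KL give

$$
\mathcal C_\lambda\lesssim\mathbb E\Big[Q^{\rm anc}+\sum_t W_t\Big],
\qquad W_t=N\Big(1+\frac{\|g_t\|^2}t+\frac{\lambda\|e_t\|^2}t\Big). \tag{8}
$$

If $\lambda\ge T$, every active level has $\varphi_n(s_\ell)=n$ and $r_\ell=1$. The sum defining $\hat g_t$ then telescopes to $\nabla U_t(a_J)$, which the projection leaves unchanged. So $e_t=0$ always, and $\mathcal R_T=0$.

For every $\lambda$, the bracket in (8) is therefore surely $\lesssim NT^3$. It suffices to bound it on an event of probability at least $1-T^{-2}$.

**Step 2: the good event.** Freedman's inequality (1975) concerns a martingale $M$ started at zero, with increments bounded by $b$ and predictable quadratic variation at most $v$. It states that
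$$\mathbb P(|M_t|>x)\le2\exp\Big(-\frac{x^2}{2v+2bx/3}\Big).$$
Since $\zeta_k$ is drawn after $c_k$ is chosen, it applies to each coordinate of the sum below, even for adaptive streams. A union bound shows that, with probability at least $1-T^{-2}/2$,

$$
\Big\|\sum_{k\le t}\Big(\frac{\mathbf 1\{\zeta_k\le r\}}r-1\Big)\big(\nabla c_k(a)-\nabla c_k(a')\big)\Big\|
\lesssim\|a-a'\|\Big(\sqrt{\frac tr}+\frac1r\Big)
$$

and
$$\#\{k\le t:\zeta_k\le r\}\lesssim1+tr$$
hold for all $a,a'\in\Lambda$, all $t\le T$ and all $r\in\{1,\frac12,\frac14,\dots\}$ with $r\ge1/T$.

For an active level, $\|a_\ell-a_{\ell-1}\|\lesssim h_\ell$ and $r_\ell\ge h_\ell^2\ge1/n$. A level with $r_\ell=1$ contributes no error, and the projection does not increase the error. There are $O(\log T)$ active levels, so

$$
\frac{\|e_t\|^2}t\lesssim\sum_{0\le\ell\le J:\ r_\ell<1}\frac{h_\ell^2}{r_\ell}\lesssim1. \tag{9}
$$

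Apply Lemma 1 with $r=\sqrt{2\log(2T^3)}$ to the first particle of each round. This excludes a further event of probability at most $T^{-2}/2$. With (9) and (1), it gives $\|y_t-w_t^*\|\lesssim t^{-1/2}$ for all $t$. None of these implied constants depends on $C_0$. We can thus choose $C_0$ so that

$$
\|y_t-w_t^*\|\le\omega/\sqrt n
\quad\text{and}\quad
\|y_t-\gamma_t\|\le\omega/\sqrt n
\qquad(t\in I_n). \tag{10}
$$

The rest of the proof is deterministic on this event. Call a level *eligible* in epoch $I_n$ if $h_\ell\ge\omega/\sqrt n$.

**Step 3: sampling cost and regret.** We claim that

$$
W_t\lesssim N+\sum_{\ell\text{ eligible}}\frac{\varphi_n(s_\ell)}{m_\ell}. \tag{11}
$$

An active level with $r_\ell<1$ has $\varphi_n(s_\ell)<n$ and $s_\ell\ge\min\{\lambda,n\}$. These force $\varphi_n(s_\ell)=\sqrt{\lambda s_\ell}$. Therefore

$$
\frac{\lambda Nh_\ell^2}{r_\ell}\le\frac{\lambda s_\ell}{m_\ell\,\varphi_n(s_\ell)}=\frac{\varphi_n(s_\ell)}{m_\ell}.
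$$

With (9), this bounds the last term of $W_t$.

Next, $\|a_J-w_t^*\|\lesssim h_{J+1}$, including when $J=-1$. Since $\|g_t\|\le\|e_t\|+Lt\|a_J-w_t^*\|$, we obtain
$$N\|g_t\|^2/t\lesssim N+Nnh_{J+1}^2 .$$
Level $J+1$ is inactive. If it is not eligible, then $nh_{J+1}^2<\omega^2\lesssim1$. If it is eligible, then $s_{J+1}<\min\{\lambda,n\}$, so $Nnh_{J+1}^2=\varphi_n(s_{J+1})/m_{J+1}$. This proves (11).

Fix an epoch and an eligible level $\ell$. Write $h=h_\ell$ and $b=Nnh^2$, and let $\mathcal P$ be an optimal $h$-partition. By (10), the points $y_t$ in one group have diameter at most $3h$. So in the $i$-th round of a group we have $m_\ell\ge i$. It follows that

$$
\sum_{t\in I_n}\frac{\varphi_n(s_\ell)}{m_\ell}
\le\sum_{P\in\mathcal P}\sum_{i=1}^{|P|}\frac{\varphi_n(bi)}i
\le(1+\log T)\,\Psi_{\lambda,n,h}(\gamma).
$$

Summing over levels and epochs gives $\sum_tW_t\lesssim\Psi_\lambda(\gamma)$.

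**Step 4: the cost of the anchors.** The anchor $a_{-1}$ costs $T$ queries in total. In every round, $r_{\ell+1}\le r_\ell$. Hence step 4 queries an anchor with label $(\ell,r)$ only at indices $k<2n$ with $\zeta_k\le r$, once each. Its total cost is $\lesssim nr$.

Fix an epoch and a label $(\ell,r)$, and keep $h$, $b$ and $\mathcal P$ as in Step 3. Let $t_1,\dots,t_K$ be the rounds in which anchors with this label are created. Let $A_i$ be the set of rounds counted by $m_\ell$ at time $t_i$. The choice of $r$ gives
$$nr\le2\varphi_n(b|A_i|)+2nh^2 .$$

The points $y_{t_i}$ are more than $9h$ apart, so no group of $\mathcal P$ meets two of the sets $A_i$. Monotonicity and subadditivity of $\varphi_n$ give
$$\sum_i\varphi_n(b|A_i|)\le\Psi_{\lambda,n,h}(\gamma).$$

By (10), the modes $w_{t_i}^*$ are more than $7h$ apart. By (1), the modes travel at most $L/\mu$ during the epoch. Thus $K\lesssim1/h$ and $Knh^2\lesssim n$.

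Summing over labels and epochs gives $Q^{\rm anc}\lesssim\Psi_\lambda(\gamma)$. With (8), this proves the theorem. ∎

## Appendix C. Proof of Theorem 4

Fix an epoch $I_n$ and $h\in(0,1]$. We find a fixed stream following $\gamma$ such that

$$
\mathcal C_\lambda\gtrsim\Psi_{\lambda,n,h}(\gamma)
\qquad\text{and}\qquad
V_T\le2\sum_{t=2}^T\|\gamma_t-\gamma_{t-1}\|+h\log T. \tag{12}
$$

This suffices because $\mathcal C_\lambda\ge NT$. The second inequality is needed only in Appendix D.

Put $\xi_1=\gamma_1$ and $\xi_t=t\gamma_t-(t-1)\gamma_{t-1}$. The stream $\frac12\|x-\xi_t\|^2$ has modes $\gamma_t$. It satisfies the assumptions, since $\|x-\xi_t\|\le\sqrt d+L/2\le L-1$ on $\mathcal W$.

Let $C_2$ be a large absolute constant. If $h\sqrt n\le\Gamma^{C_2}$, then $\Psi_{\lambda,n,h}\le Nn^2h^2\lesssim NT$, and this quadratic stream satisfies (12). From now on assume $h\sqrt n>\Gamma^{C_2}$.

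**Step 1: separated groups.** Put $\Delta=h/(8\sqrt d\,(d+1))$. Consider the $d+1$ cubic grids of side $h/\sqrt d$ shifted by $8i\Delta(1,\dots,1)$, for $i=0,\dots,d$. Each coordinate of a point is at distance less than $4\Delta$ from a wall of at most one grid. So each $\gamma_t$ is at distance at least $4\Delta$ from the boundary of its cell in some grid.

Assign each $t\in I_n$ to one such grid and cell. This defines an $h$-partition. Hence one of the grids has distinct open cells $\Omega_1,\dots,\Omega_K$, with nonempty groups $P_1,\dots,P_K$, such that

$$
\sum_j\varphi_j\ge\frac{\Psi_{\lambda,n,h}(\gamma)}{d+1},
\qquad\text{where } s_j=Nnh^2|P_j|\text{ and }\varphi_j=\varphi_n(s_j).
$$

Points of different groups are at least $8\Delta$ apart, and $\gamma$ travels at most $L/2$ during the epoch. So $K\lesssim1/h$.

**Step 2: a random stream.** Let $\chi_j$ be a smooth cutoff supported in $\Omega_j$, equal to one at the points of $\Omega_j$ at distance at least $2\Delta$ from its boundary. A product of one-dimensional cutoffs gives
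$$0\le\chi_j\le1,\qquad\|\nabla\chi_j\|\le C\sqrt d/\Delta,\qquad\|\nabla^2\chi_j\|\le Cd/\Delta^2.$$
Let $z_j$ be the center of $\Omega_j$, and define

$$
A=\sqrt{2\log(200T^2)},\qquad
\beta=\frac h{C_1d^4A},\qquad
b_j(x)=\beta\,(x_1-z_{j,1})\,\chi_j(x).
$$

For a large absolute constant $C_1$, fixed before $C_2$, we have $\|\nabla b_j\|\le h/(100A)$ and $\|\nabla^2b_j\|\le1/2$.

Put $D=(160h/\beta)^2$, so that $4A^2\le D\lesssim1$. Discard the groups with $\varphi_j<Dnh^2$. Their total contribution is at most $KDnh^2\lesssim n$. It now suffices to prove $\mathbb EQ_T+\lambda\mathcal R_T\gtrsim\sum_j\varphi_j$, where the sum runs over the remaining groups.

For these groups set $\epsilon_j=\sqrt{D/\varphi_j}$. Then

$$
\frac{2A}{\sqrt n}\le\epsilon_j\le\frac1{h\sqrt n}\le\frac12. \tag{13}
$$

Draw independent uniform signs $\theta_j$. Given these, draw independent signs $\sigma_{kj}$, $k\le n$, with means $\epsilon_j\theta_j$. Define

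$$
c_k(x)=\tfrac12\|x-\xi_k\|^2-\mathbf 1\{k\le n\}\sum_j\sigma_{kj}b_j(x).
$$

The bumps have disjoint supports. So Assumption 1 holds, and $U_t$ is $t/2$-strongly convex on $\mathbb R^d$.

Let $\mathcal G$ be the event that
$$\Big|\sum_{k\le t}(\sigma_{kj}-\epsilon_j\theta_j)\Big|\le A\sqrt t\qquad\text{for all }t\le n\text{ and all }j.$$
Hoeffding's inequality gives $\mathbb P(\mathcal G)\ge0.99$. On $\mathcal G$, (13) and the bound on $\nabla b_j$ give, for all $x$ and all $t\le T$,

$$
\|\nabla U_t(x)-t(x-\gamma_t)\|\le\min\{\sqrt t/50,\ th/100\}.
$$

The minimizer of $U_t$ on $\mathbb R^d$ is therefore within $\min\{1/(50\sqrt t),\,h/100\}$ of $\gamma_t$. It lies in $\mathcal W$, so Assumption 3 holds and the stream follows $\gamma$.

Since $\xi_t=\gamma_{t-1}+t(\gamma_t-\gamma_{t-1})$, we also have
$$\|\nabla c_t(w_{t-1}^*)\|\le t\|\gamma_t-\gamma_{t-1}\|+h/50.$$
The first inequality in (1), with $\mu=1/2$, now gives the bound on $V_T$ in (12).

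**Step 3: exact samples reveal $\theta_j$.** Fix an outcome in $\mathcal G$ and a round $t\in P_j$. Put $S_j=\sum_{k\le n}\sigma_{kj}$. By (13), $\theta_jS_j\ge\epsilon_jn/2$.

For $C_2$ large, $\|w_t^*-\gamma_t\|\le\Delta$. The ball of radius $\Delta$ around $w_t^*$ then lies in $\mathcal W\cap\{\chi_j=1\}$. On this ball,
$$U_t(x)=\tfrac t2\|x-\gamma_t\|^2-\beta S_jx_1+\text{const}.$$
Hence $w_t^*=\gamma_t+(\beta S_j/t)\mathbf e_1$, and $p_t$ is symmetric about $w_t^*$ on the ball.

For $C_2$ large, Lemma 1 with $\mu=1/2$ bounds the mass outside the ball by $1/(8n)$, and (13) gives $\beta\epsilon_j\ge1/n$. As $t<2n$,

$$
\theta_j\,\mathbb E_{p_t}[x_1-\gamma_{t,1}]\ge\frac{\beta\epsilon_j}4-\frac1{8n}\ge\frac{\beta\epsilon_j}8 .
$$

Let $Z_j$ be the sum of $x_1-\gamma_{t,1}$ over all particles $x$ output in the rounds $t\in P_j$. This is a $\sqrt{N|P_j|}$-Lipschitz function of those particles. The law $\Pi_j=\bigotimes_{t\in P_j}p_t^{\otimes N}$ is $n/2$-strongly log-concave. By (4),

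$$
\Pi_j(\theta_jZ_j\le0)\le\exp\Big(-\frac{nN|P_j|\beta^2\epsilon_j^2}{256}\Big)=\exp\Big(-\frac{100s_j}{\varphi_j}\Big). \tag{14}
$$

**Step 4: few queries do not reveal $\theta_j$.** From here on, probabilities include the random choice of the stream. Let $Q_j$ count the queries made at points of $\Omega_j$ during the whole run, and put $\bar q_j=\lfloor1/(100\epsilon_j^2)\rfloor$.

Condition on the sampler's coins and on all signs belonging to other cells. A query outside $\Omega_j$ reveals none of the signs $\sigma_{kj}$. A query inside reveals at most one. Stop the run if it attempts more than $\bar q_j$ queries in $\Omega_j$. Given $\theta_j$, the newly revealed signs are independent with mean $\epsilon_j\theta_j$, whichever indices the sampler chooses. So the stopped run can be simulated from $\bar q_j$ such signs.

The KL divergence between the two possible laws of these signs is

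$$
\bar q_j\,\epsilon_j\log\frac{1+\epsilon_j}{1-\epsilon_j}\le4\bar q_j\epsilon_j^2\le0.04 .
$$

By Pinsker's inequality, no rule based on them guesses $\theta_j$ with probability above $0.58$. In particular, the run finishes with $Q_j\le\bar q_j$ and $\theta_jZ_j>0$ with probability at most $0.58$. Since $\mathbb P(\mathcal G)\ge0.99$, at least one of the following holds:

$$
\text{(a)}\ \ \mathbb P(\mathcal G,\ Q_j>\bar q_j)\ge\tfrac15,
\qquad\qquad
\text{(b)}\ \ \mathbb P(\mathcal G,\ \theta_jZ_j\le0)\ge\tfrac15 .
$$

**Step 5: summing over the cells.** For a given stream, let $R_j$ be the KL divergence of the law of $(X_t)_{t\in P_j}$ from $\Pi_j$. The reference law in (2) is a product, so $\sum_jR_j\le\mathcal R_T$. Also $\sum_jQ_j\le Q_T$.

In case (a), $\mathbb E[\mathbf 1_{\mathcal G}Q_j]\ge\varphi_j/(500D)$.

In case (b), use the inequality $\mathrm{KL}(P\|\Pi)\ge P(E)\log(1/\Pi(E))-\log2$ together with (14). Since $s_j\ge\varphi_j$,

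$$
\mathbb E[\mathbf 1_{\mathcal G}R_j]\ge\frac{20s_j}{\varphi_j}-\log2\ge\frac{s_j}{\varphi_j}.
$$

Since $\varphi_j^2\le\lambda s_j$, it follows that $\lambda\,\mathbb E[\mathbf 1_{\mathcal G}R_j]\ge\varphi_j$.

Summing over $j$ gives

$$
\mathbb E\big[\mathbf 1_{\mathcal G}(Q_T+\lambda\mathcal R_T)\big]\ge\frac1{500D}\sum_j\varphi_j .
$$

Some stream in $\mathcal G$ attains this bound, which proves (12).

For the last statement of the theorem, take $\lambda=\infty$ in the construction. By (14) and the total variation hypothesis, the probability in (b) is at most $1/10+\exp(-100)<1/5$. So (a) holds for every $j$, and the queries alone give the bound. ∎

## Appendix D. Proof of Corollary 5

Put $B_\lambda=(NV^2\min\{\lambda,T\})^{1/3}$.

**Upper estimate.** Take $\gamma_t=w_t^*$, with variation at most $V$. If $h\ge V$, one group suffices and $\Psi_{\lambda,n,h}\le n$. If $h<V$, cutting the epoch greedily into intervals gives an $h$-partition with at most $2V/h$ groups. We bound the sum by each of the three terms of $\varphi_n$, using Cauchy–Schwarz for the third:

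$$
\Psi_{\lambda,n,h}\le2n\min\Big\{\frac Vh,\ Nnh^2,\ \sqrt{\lambda NVh}\Big\}.
$$

A minimum is at most any weighted geometric mean of its terms, and

$$
\Big(\frac Vh\Big)^{2/3}(Nnh^2)^{1/3}=(NnV^2)^{1/3},
\qquad
\Big(\frac Vh\Big)^{1/3}\big(\sqrt{\lambda NVh}\big)^{2/3}=(\lambda NV^2)^{1/3}.
$$

So $\Psi_\lambda\le2T(N+B_\lambda)$. This calculation does not use $V\le1$. By (1), every stream has $V_T\lesssim1$, so up to a factor $\Gamma^{O(1)}$ the bound with $V=1$ covers all streams.

**Lower estimate.** We show that every sampler has $\mathcal C_\lambda\gtrsim TB_\lambda$ on some stream with $V_T\le V$. If $B_\lambda\le2N\log T$, this follows from $\mathcal C_\lambda\ge NT$. Otherwise $B_\lambda>N$. Then $B_\lambda^3\le NT\le B_\lambda T$, so $B_\lambda\le T$.

Choose a full epoch with $T/4<n\le T/2$. Let $\gamma$ start at the center of $\mathcal W$, move by $(V/4n)\,\mathbf e_1$ between consecutive rounds of $I_n$, and stay still otherwise. This path is admissible. Take $h=V/B_\lambda$. By (12), the hard stream has $V_T\le V/2+h\log T\le V$.

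A group in an $h$-partition has at most $1+4n/B_\lambda\le m:=3T/B_\lambda$ rounds. We have $Nnh^2m=3nT/\min\{\lambda,T\}$, and so $\varphi_n(Nnh^2m)=n$. Since $\varphi_n(s)/s$ is nonincreasing,

$$
\Psi_{\lambda,n,h}(\gamma)\ge\frac nm\,\varphi_n(Nnh^2m)\ge\frac{TB_\lambda}{48}.
$$

**From cost to batch size.** By these estimates, Theorem 3 and (12), there is $G=\Gamma^{O(1)}\ge1$ with two properties. Algorithm 1 has $\mathcal C_\lambda\le GT(N+B_\lambda)$ throughout the class. Every sampler has $\mathcal C_\lambda\ge TB_\lambda/G$ on some stream in the class. Let $B\ge2GN$.

If $B\ge2GB_c$, take $\lambda=\infty$. Algorithm 1 then has batch size at most $B$ and zero regret.

Now let $B\le B_c/(3G)$. For the upper bound, take $\lambda=(B/(2G))^3/(NV^2)$, which lies in $[1,T]$. Algorithm 1 has $\mathcal C_\lambda\le BT$. So its batch size is at most $B$, and

$$
\mathcal R_T\le\frac{BT}\lambda=\frac{8G^3NTV^2}{B^2}.
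$$

For the lower bound, take $\lambda=(3GB)^3/(NV^2)$, which also lies in $[1,T]$. Any sampler has $\mathcal C_\lambda\ge3BT$ on some stream in the class. If its batch size is at most $B$, then $NT+\mathbb EQ_T\le2BT$. On that stream,

$$
\mathcal R_T\ge\frac{BT}\lambda=\frac{NTV^2}{27G^3B^2}. \qquad ∎
$$
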